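# How Far Does Proximity Reach? Sharp Influence Bounds for Multi-Agent Estimation Without Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximity constraints are meant to let an agent benefit from its neighbors without being biased by remote agents. We ask how much remote agents can in fact move its optimal estimate. We consider bounded vector-valued fields, with neighboring estimates constrained to lie within distances of order $\gamma$. On a planar grid, the worst-case influence of the agents at least $r$ hops away is of order
$$\min\{\ell^{-1/4},\ \gamma^{-1}\ell^{-1/2}\},\qquad \ell=\log(e+\gamma r),$$
uniformly in $r$ and in small $\gamma$. On grids of dimension three or more, it does not decay at all. For scalar fields, it decays as $1/(\gamma r)$ up to a logarithm. The upper bounds need no regularity of the active constraints. As a consequence, we determine the minimax error of an individual agent after $T$ rounds of decentralized online estimation on large planar grids.

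## I. Introduction

Koppel, Sadler and Ribeiro [1] proposed replacing the agreement constraints of decentralized optimization by proximity constraints. Their leading example is the estimation of a vector-valued field by a sensor grid. They motivate the formulation by the expectation that each sensor will use nearby information and be spared the effect of distant information. We ask to what extent this is true.

The guarantees in [1], and in its asynchronous and compressed extensions [2], [3], concern aggregate suboptimality and constraint violation. They do not describe how one component of the optimizer depends on distant data. Such dependence is known to decay exponentially for flows on expanders [4], for well-conditioned equality constraints [5], and for nonlinear programs whose active constraints are uniformly linearly independent [6]. These hypotheses can fail for proximity constraints, whose active edges may form cycles and long chains.

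Some degenerate scalar problems can be handled through level sets. Examples are load balancing [7], local density [8], and total variation denoising of piecewise constant signals [9]. Sheffield and Smart [10] showed that scalar and vector data behave differently in the related problem of optimal Lipschitz extension. None of these works gives a rate for the problem of [1].

We determine the rate, including its dependence on the tolerance. This dependence matters because consensus is the limit $\gamma\to0$, in which the Lagrange multipliers are unbounded and can concentrate on a few edges. Our upper bound uses the classical logarithmic cutoff, as in [11]. The main step is a stability inequality that is *linear* in the multipliers, so that concentration does no harm. It exploits the stiffening of a cable under tension, familiar from rigidity theory [12]. For the lower bound we build a cascade of levers out of Euclidean proximity constraints, supported on lattice trees like those of Doyle and Snell [13].

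Section II formulates the question. Section III gives upper bounds on general networks, and Section IV matches them on grids. Section V treats online algorithms, and Section VI concludes.

## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a connected network of $N$ agents, with hop distance $d(\cdot,\cdot)$ and a distinguished agent $o$. Write $|i|=d(o,i)$ and $B_t=\{i:|i|\le t\}$. Agent $i$ observes $\theta_{i,t}=y_i+w_{i,t}\in\mathbb R^p$, where the noises are independent $\mathcal N(0,\sigma^2I)$ vectors. With identity observation matrices, the field estimation problem of [1] is equivalent to
$$x^*(y)=\arg\min_x\ \frac12\sum_i\|x_i-y_i\|^2\quad\text{s.t.}\quad\|x_i-x_j\|\le\gamma_e\ \text{ for all } e=ij\in\mathcal E. \tag{1}$$
Our tolerances are radii, whereas [1] bounds half the squared distance.

**Assumption 1.** The means satisfy $\|y_i\|\le1$. The tolerances satisfy $\gamma\le\gamma_e\le K\gamma$, where $0<\gamma\le1$.

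Projecting every $x_i$ onto the unit ball preserves feasibility and does not increase the cost. Hence $\|x_i^*(y)\|\le1$.

For an integer $r\ge1$, let $S=\{i:|i|\ge r\}$ and $\ell=\log(e+\gamma r)$. The *influence at range $r$* is
$$I(r)=\sup\big\{\|x_o^*(y)-x_o^*(y')\|:\ y_i=y_i'\text{ for all }i\notin S\big\},$$
where $y$ and $y'$ satisfy Assumption 1.

**Example (Sensor grids).** Take $V=\{-n,\dots,n\}^d$ with nearest-neighbor edges and $o=0$. We write $I^*(r)$ for the supremum of $I(r)$ over tolerances in $[\gamma,K\gamma]$.

Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $d$ and $K$.

## III. Influence Analysis

Orient the edges arbitrarily. For a function $\phi$ on $V$ and an edge $e=ij$, put $\nabla\phi=\phi_i-\phi_j$ and $\bar\phi=(\phi_i+\phi_j)/2$. Then $\nabla(\phi\psi)=\bar\phi\nabla\psi+\bar\psi\nabla\phi$.

Constant vectors are strictly feasible, so $x=x^*(y)$ has multipliers $\lambda_e\ge0$ with
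$$x_i+\sum_{j\sim i}\lambda_{ij}(x_i-x_j)=y_i,\qquad \lambda_e>0\ \Rightarrow\ \|\nabla x\|=\gamma_e. \tag{2}$$
Let $y'$ agree with $y$ outside $S$, and let $(x',\lambda')$ be the corresponding solution and multipliers. Define
$$u=x-x',\qquad m_e=\lambda_e+\lambda_e',\qquad D_e=\lambda_e\nabla x-\lambda_e'\nabla x'.$$
If $\lambda_e>0$, then $\|\nabla x\|\ge\|\nabla x'\|$, and so $\langle\nabla x,\nabla u\rangle\ge\frac12\|\nabla u\|^2$. Likewise, $\lambda_e'>0$ implies $-\langle\nabla x',\nabla u\rangle\ge\frac12\|\nabla u\|^2$. Therefore
$$\langle D_e,\nabla u\rangle\ge\tfrac12m_e\|\nabla u\|^2,\qquad \|D_e\|\le m_e\gamma_e. \tag{3}$$

**Lemma 1.** On every network, each scalar or vector function $\phi$ satisfies
$$\sum_e m_e\gamma_e^2\,\overline{\|\phi\|^2}\le\sum_i\|\phi_i\|^2+4\sum_e m_e\|\nabla\phi\|^2. \tag{4}$$
Moreover, each $\eta:V\to\mathbb R$ that vanishes on $S$ satisfies
$$\sum_i\eta_i^2\|u_i\|^2\le74\sum_e m_e|\nabla\eta|^2. \tag{5}$$

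*Proof:* See Appendix A. ∎

Bounding the edge forces by $m_e\gamma_e$ and applying Cauchy–Schwarz directly would put $m_e^2$ on the right of (5). Because the dependence is linear, the averaged control of the multipliers supplied by (4) is enough.

**Theorem 1.** Suppose Assumption 1 holds and $|B_t|\le\nu(1+t)^2$ for all $t\ge0$. Then $\alpha=\|x_o^*(y)-x_o^*(y')\|$ satisfies
$$\alpha^2\,\big|B_{\alpha/(4K\gamma)}\big|\le\frac{C\nu}{\gamma^2\ell}, \tag{6}$$
with an absolute constant $C$.

*Proof:* Put $b=10/\gamma$. If $r<b$, then $\ell$ is bounded and (6) follows from $\alpha\le2$. Otherwise $\ell_0=\log(1+r/b)\ge\log2$ is comparable to $\ell$. Define
$$\eta_i=\Big[1-\frac{\log(1+|i|/b)}{\ell_0}\Big]_+,\qquad g_i=\frac{4(b+r)}{\ell_0\,(b+|i|)(b+r+|i|)}.$$

The function $\eta$ vanishes on $S$. If $\nabla\eta\ne0$ on an edge, both endpoints lie in $B_r$, and each has $g_i\ge2/(\ell_0(b+|i|))\ge|\nabla\eta|$. Thus $|\nabla\eta|^2\le\overline{g^2}$ on all edges.

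Neighboring values of $g$ have ratio at most $(1+1/b)^2\le1+\gamma/4$, so $|\nabla g|^2\le\gamma^2\overline{g^2}/16$. Taking $\phi=g$ in (4) gives $\frac34\gamma^2\sum_e m_e\overline{g^2}\le\sum_i g_i^2$. By (5),
$$\sum_i\eta_i^2\|u_i\|^2\le100\,\gamma^{-2}\sum_i g_i^2. \tag{7}$$

The shell $2^hb\le b+|i|<2^{h+1}b$ contains at most $\nu4^{h+1}b^2$ agents. Hence
$$\sum_i g_i^2\le\frac{64\nu}{\ell_0^2}\sum_{h\ge0}\min\{1,\,4^{-h}(1+r/b)^2\}\le\frac{C\nu}{\ell_0}.$$
Finally, $\|\nabla u\|\le2K\gamma$. On $B_{\alpha/(4K\gamma)}$ we therefore have $\|u_i\|\ge\alpha/2$, and also $\eta_i\ge1/2$. Substitution in (7) proves (6). ∎

Theorem 1 needs no degree bound, and it restricts volume growth only around $o$. For scalar fields, much faster decay holds on all networks.

**Proposition 1.** Let $p=1$ and suppose Assumption 1 holds. On every network,
$$I(r)\le\frac{16\log(8N^2)}{\gamma r}.$$
On grids with $n\ge1/\gamma$, we have $I(r)\le C\ell/(1+\gamma r)$.

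*Proof:* See Appendix B. ∎

## IV. Field Estimation on Grids

We now construct fields that transmit influence over long distances. Two lemmas precede the main theorem.

### A. Virtual Work and Lattice Trees

Let $\mathcal K$ be the feasible set of (1). A vector $f$ is *normal at* $x\in\mathcal K$ if $\langle f,z-x\rangle\le0$ for all $z\in\mathcal K$. Equivalently, $x=x^*(x+f)$. The first lemma gives a lower bound on influence without solving the perturbed problem.

**Lemma 2.** Let $x$ and $x+U$ be feasible, with normal vectors $f$ and $f'$ that agree outside $S\cup\{o\}$. Put $y=x+f$. Let $\hat y=y$ outside $S$, and $\hat y=x+U+f'$ on $S$. Then
$$\langle x_o^*(\hat y)-x_o^*(y),\,f_o-f_o'\rangle\ge\langle U_o,f_o-f_o'\rangle-\frac14\sum_i\|U_i\|^2.$$

*Proof:* Put $\hat x=x^*(\hat y)$ and $z=\hat x-x$. Adding the normality inequalities at $\hat x$ and $x+U$ gives
$$\sum_i\langle z_i-U_i,\ \hat y_i-\hat x_i-f_i'\rangle\ge0.$$
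On $S$, the summand is $-\|z_i-U_i\|^2\le0$. Outside $S$, it is
$$\langle z_i-U_i,\,-z_i+f_i-f_i'\rangle\le\tfrac14\|U_i\|^2+\langle z_i-U_i,\,f_i-f_i'\rangle.$$
The last term vanishes unless $i=o$. ∎

Our normal vectors will be sums of the following elementary ones. Suppose $i$ and $j$ are joined by a path whose tolerances sum to $h$, and $x_j-x_i=h\tau$ for a unit vector $\tau$. Every $z\in\mathcal K$ has $\langle\tau,z_j-z_i\rangle\le h$. Hence, for $F\ge0$, the vector equal to $F\tau$ at $j$, to $-F\tau$ at $i$, and to zero elsewhere is normal at $x$. We call it a *pull of strength $F$* on the path.

Our trees are made of lattice paths called *strands*. One strand, of generation $0$, starts at $o$. Each strand before the last generation ends at a junction, where two strands of the next generation start. Strands are divided into axis-parallel segments called *links*.

**Lemma 3.** Let $d\ge2$. Let $s_0,s_1,\ldots\le k$ be positive even integers with $s_{j+1}\in\{s_j,2s_j\}$, all equal if $d\ge3$. Put $q_j=2^j$ if $d=2$, and $q_j=2^{\lfloor j/2\rfloor}$ otherwise. There is a finite tree of this kind in $\mathbb Z^d$ such that:

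1. Each strand of generation $j$ consists of at most $Cq_j$ links of length $s_j$.
2. Links without a common endpoint are at distance at least a quarter of the longer length.
3. The leaves satisfy $|i|\ge r+k$, the tree lies within distance $C(r+k)$ of $o$, and $q_js_j\le C(r+k)$ in every generation.

*Proof:* See Appendix C. ∎

### B. Sharp Rates

**Theorem 2.** Let $d\ge2$ and $K\ge31$. There are $\gamma_0,C_1>0$, depending only on $d$, such that the following hold for all $\gamma\le\gamma_0$, $r\ge1$ and $n\ge C_1(r+1/\gamma)$.

(a) If $d=2$ and $p\ge2$, then $I^*(r)\asymp\min\{\ell^{-1/4},\ \gamma^{-1}\ell^{-1/2}\}$.

(b) If $d\ge3$ and $p\ge2$, then $I^*(r)\asymp1$.

(c) If $p=1$, then $c/(1+\gamma r)\le I^*(r)\le C\ell/(1+\gamma r)$.

(d) Suppose $p\ge2$ and all tolerances equal $\gamma$. Then $I(r)\ge c\gamma/\sqrt{\log(e+r)}$ for $d=2$, and $I(r)\ge c\gamma$ for $d\ge3$.

*Proof:* On the planar grid, $|B_t|\ge c\max\{1,t^2\}$ for $t\le n$. Theorem 1 therefore gives $\alpha^2\le C/(\gamma^2\ell)$ and $\alpha^4\le C/\ell$, which is the upper bound in (a). The other upper bounds follow from $I(r)\le2$ and Proposition 1.

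For the lower bounds in (a) and (b), we work in $\mathbb R^2\subseteq\mathbb R^p$. Given a power of two $k\ge2$, we construct an instance with tolerances $1$ and $31$ and means of norm at most $C_0k$, where $C_0=C_0(d)$. We rescale it at the end.

*Step 1: Parameters.* If $d=2$, put $\ell_k=\log(e+r/k)$. Choose a power of two $s_0\in[2,k]$ within a factor two of $\max\{2,k\ell_k^{-1/4}\}$, and set
$$s_j=\min\{2^js_0,k\},\qquad F_0=\min\{s_0^3,\ s_0k^2\ell_k^{-1/2}\},\qquad F_j=\min\{8^jF_0,k^3\}.$$
If $d\ge3$, set $s_j=k$ and $F_j=k^{d+1}$. In both cases,
$$F_j\le s_j^{d+1}\le ks_j^d,\qquad \kappa_j:=\frac{F_j}{2F_{j+1}}\in\Big[\frac1{16},\frac12\Big].$$

For a small constant $c_0\le1/2000$, define
$$\delta_0=c_0F_0/s_0^d,\qquad \delta_{j+1}=\kappa_j\delta_j+2\delta_j^2/s_{j+1}.$$
Since $\delta_0\le s_0/2000$, induction gives $\delta_j/16\le\delta_{j+1}\le0.51\,\delta_j$. We also have $\delta_{j+1}\le\kappa_j\delta_j(1+32\delta_j/s_0)$, and the product of the factors in parentheses is at most two. Thus
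$$\delta_j\le\frac{2\delta_0F_0}{2^jF_j}. \tag{8}$$

*Step 2: Two configurations on the tree.* Take the tree of Lemma 3 and give its edges tolerance $1$. Assign any unit direction to the first strand. If a strand of generation $j$ has direction $\tau$, give its children the directions $\tau_\pm$ obtained by rotating $\tau$ through $\pm\arccos\kappa_j$. Then
$$F_{j+1}(\tau_++\tau_-)=F_j\tau. \tag{9}$$

The midpoint of a link divides it into an *inner leg*, nearer to $o$ along the tree, and an *outer leg*. The endpoints of legs are called *knots*. On a link of direction $\tau$, let $x_i$ equal $\tau$ times the distance from $i$ to the nearer end of the link.

Set $U=\delta_0\tau$ on the first strand. Now consider a strand of generation $j+1$, with direction $\tau_\pm$ and parent direction $\tau$. Let $U=\delta_j\tau$ on its first inner leg. Interpolate $U$ linearly to $\delta_{j+1}\tau_\pm$ along the following outer leg, and keep it constant thereafter.

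Feasibility of $x+U$ needs checking only on this outer leg, whose length is $h=s_{j+1}/2$. Across it, $x+U$ changes by $-(h-\delta_j^2/h)$ in the direction $\tau_\pm$, and by at most $\delta_j$ orthogonally. The squared norm of the change is at most
$$h^2-\delta_j^2+\delta_j^4/h^2\le h^2.$$
Since $x+U$ is affine on the leg, it is feasible there.

*Step 3: Balanced forces.* Let $\tilde f$ be the sum of the pulls on all outer legs, with strength $F_j$ in generation $j$. These pulls are normal at $x$. Define $\tilde f'$ in the same way from the inner legs. Those pulls are normal at $x+U$, because $U$ is constant on each inner leg.

Both vectors equal $F_j\tau$ at a midpoint. Both equal $-F_j\tau$ where two links of one strand meet. By (9), they also agree at junctions. Thus they differ only at the leaves, where $\tilde f'=0$, and at the root, where
$$\tilde f_o=0,\qquad \tilde f_o'=-F_0\tau. \tag{10}$$

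*Step 4: Bounded means.* We next spread each large force over many agents. Each knot $v\ne o$ is the midpoint or outer end of a unique link, say of generation $j$. Write $\tilde f_v=F_j\tau_v$, where $\|\tau_v\|=1$.

The tree has degree at most three, so there is a signed coordinate direction $\xi$ along which no tree edge leaves $v$. Define the *block*
$$Q_v=\{v\}\cup\{v+t\xi+z\in\mathbb Z^d:\ 1\le t\le s_j/100,\ z\perp\xi,\ \|z\|_1<t/2\}.$$
It has at least $cs_j^d$ points, all within distance $s_j/64$ of $v$. Each point is joined to $v$ by a shortest lattice path inside $Q_v$. Step 5 shows that the blocks are disjoint and meet the tree only at their own knots.

Give the edges inside $Q_v$ tolerance $1$, and set
$$x_i=x_v+d(i,v)\tau_v,\qquad U_i=U_v\qquad(i\in Q_v).$$
For each $i\in Q_v\setminus\{v\}$, add to $\tilde f$ a pull of strength $F_j/|Q_v|$ between $v$ and $i$. The resulting vector $f$ equals $F_j\tau_v/|Q_v|$ on $Q_v$ and vanishes outside the blocks. Hence $\|f_i\|\le Ck$.

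Add the same pulls to $\tilde f'$, except at the leaves, to obtain $f'$. Then $f'=f$ except at $o$ and on the leaf blocks. The leaf blocks lie in $S$, and $f'$ vanishes on them.

*Step 5: Extension to the grid.* Call legs and blocks *pieces*. The *size* of a piece is the length of its link. On each piece, $x$ and $U$ are $1$-Lipschitz and bounded in norm by the size.

Pieces of sizes $s,s'$ with no common knot are at distance at least $\max\{s,s'\}/5$. Indeed, the corresponding legs or knots are at distance at least $\max\{s,s'\}/4$. For disjoint links this is Lemma 3. For equal or adjacent links, the distance is at least $\min\{s,s'\}/2$, and the sizes differ by at most a factor two. The blocks reduce the distance by at most $\max\{s,s'\}/32$.

If distinct pieces share a knot $v$, their points $i,i'$ satisfy
$$d(i,i')\ge\tfrac13\big(d(i,v)+d(i',v)\big).$$
For two legs the distances add. For a block and a leg, this follows from $\|z\|_1<t/2$.

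Consequently, $x$ and $U$ are $10$-Lipschitz on the union of the pieces. Extend each coordinate $\phi$ by McShane's formula $\min_j(\phi_j+10\,d(i,j))$ [14]. Both extended maps are $15$-Lipschitz.

Now project $x_i$ onto the ball of radius $k$, and project $U_i$ onto the ball of radius
$$\omega_i=\max_{\text{links }L}\ \Big(\max_{v\in L}\|U_v\|\Big)\Big[2-\frac{d(i,L)}{\operatorname{length}(L)}\Big]_+ .$$
The values on the pieces are unchanged. Since $\omega$ is $1$-Lipschitz, $x$ is now $15$-Lipschitz and $U$ is $16$-Lipschitz. Giving all remaining edges tolerance $31$ makes both $x$ and $x+U$ feasible. The means $y,\hat y$ of Lemma 2 have norm at most $C_0k$.

*Step 6: Conclusion for (a) and (b).* Generation $j$ has at most $C2^jq_j$ links, and $\|U\|\le16\delta_j$ on them. The definition of $\omega$ and (8) give
$$\sum_i\|U_i\|^2\le C\sum_j2^jq_js_j^d\delta_j^2\le C\delta_0^2F_0^2\sum_j\frac{q_js_j^d}{2^jF_j^2}. \tag{11}$$
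For $d\ge3$, the right side is at most $C\delta_0^2s_0^d$.

For $d=2$, the terms of the last sum with $F_j<k^3$ total at most $2s_0^2/F_0^2$. Every other term has $s_j=k$ and equals $k^{-4}$. There are at most $C\ell_k$ such terms, because $2^jk\le C(r+k)$. By the choice of $F_0$, the right side of (11) is again at most $C\delta_0^2s_0^d$.

In both cases this bound equals $Cc_0\delta_0F_0$. For small $c_0$, Lemma 2 and (10) yield
$$\|x_o^*(\hat y)-x_o^*(y)\|\ge\delta_0/2.$$
Here $\delta_0\asymp k$ if $d\ge3$, and $\delta_0\asymp\min\{k\ell_k^{-1/4},k^2\ell_k^{-1/2}\}$ if $d=2$.

Choose $k$ as the largest power of two with $C_0k\gamma\le1$, and multiply all means and tolerances by $\gamma$. Since $k\asymp1/\gamma$ and $\ell_k\asymp\ell$, this proves (a) and (b).

*Step 7: Scalars.* Use one straight strand of $\lceil r/k\rceil+1$ links of length $k$, with $\tau=1$ and $F_0=k^{d+1}$. Steps 2–5 give $\sum_iU_i^2\le C\delta_0^2k^d(1+r/k)$. Taking $\delta_0=c_0k/(1+r/k)$ and rescaling proves (c).

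*Step 8: Equal tolerances.* Draw the tree with links of length four, and split each into two links of length two. Apply Steps 1–3 with $k=s_j=2$. No blocks are needed. Off the tree, put $U_i=0$, and let $x_i$ be one quarter of the sum of $x$ over the tree neighbors of $i$.

The tree is an induced subgraph, and on it $x$ is nonzero only at midpoints. A midpoint has one odd coordinate, and its other coordinates are multiples of four. An off-tree vertex adjacent to a midpoint therefore has exactly two odd coordinates. No two such vertices are adjacent. Each is adjacent to at most two midpoints, whose links then share an endpoint.

If there is one such midpoint, with value $\tau$, then $x_i=\tau/4$. If there are two, their values $\tau_1,\tau_2$ make an angle $2\psi$ with $\cos\psi\ge1/16$. In that case,
$$\|x_i\|\le\tfrac12,\qquad \|x_i-\tau_1\|^2=\|x_i-\tau_2\|^2=1-\tfrac34\cos^2\psi .$$
Thus every non-tree edge has $\|\nabla x\|\le1-10^{-3}$. It also has $\|\nabla U\|\le\delta_0\le10^{-3}$. Both configurations are feasible with all tolerances equal to one. The estimate of Step 6 applies with $k=2$, and multiplication by $\gamma$ proves (d). ∎

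By part (a), keeping the influence below a small $\varepsilon$ in the plane requires, and is ensured by, a range
$$r=\gamma^{-1}\exp\Big(\Theta\big(\varepsilon^{-2}(\varepsilon+\gamma)^{-2}\big)\Big).$$
The difference between scalars and vectors comes from (9). At a junction, vector forces can balance while the transmitted displacement is divided between the branches. Scalar directions are all parallel, so they provide no such lever.

## V. Online Estimation

Consider algorithms in which, at each round, every agent draws one observation and exchanges arbitrary messages with its neighbors. The network and tolerances may be known to all agents. This class includes the saddle point method of [1]. Let $R_T$ be the minimax value of
$$\big(\mathbb E\|\hat x_o-x_o^*(y)\|^2\big)^{1/2}$$
after $T$ rounds, where the worst case is over the instances satisfying Assumption 1.

**Corollary 1.** In the setting of Theorem 2, let $p\ge2$ and $n\ge C_1(T+1+1/\gamma)$. If $d\ge3$, then $R_T\asymp1$. If $d=2$ and $T\ge\gamma^{-8}$, then
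$$R_T\asymp\min\{(\log T)^{-1/4},\ \gamma^{-1}(\log T)^{-1/2}\},$$
where the upper constant may also depend on $p\sigma^2$.

*Proof:* Two fields that agree on $B_T$ give the same distribution of $\hat x_o$, by the usual indistinguishability argument [15]. Hence $R_T\ge I^*(T+1)/2$, which gives both lower bounds. The output zero gives $R_T\le1$.

For the planar upper bound, put $r=\lceil T^{1/4}\rceil$. Each agent averages its first $\lceil T/2\rceil$ observations and projects the average onto the unit ball. In the remaining rounds, agent $o$ collects these estimates from $B_{r-1}$. It sets all other means to zero and solves (1).

The map $x^*$ is a Euclidean projection, so it is nonexpansive. The error is therefore at most
$$I^*(r)+\sigma\sqrt{2p|B_r|/T}\le I^*(r)+C\sigma\sqrt p\,T^{-1/4}.$$
Since $\gamma r\ge T^{1/8}$, Theorem 2(a) completes the proof. ∎

This is consistent with the polynomial rates in [1], whose constants grow with the network size. Corollary 1 shows that no algorithm has a polynomial rate for an individual agent uniformly over that size.

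## VI. Conclusion

Proximity constraints protect an agent from remote data at a rate that depends strongly on the dimensions of the field and of the network. In the worst case, the decay is nearly inverse-linear for scalar fields, logarithmic for vector fields in the plane, and absent for vector fields in space.

Two finer questions remain open. Our scalar bounds differ by a logarithm. For exactly equal tolerances on the square grid, we determine the order in $r$ at fixed $\gamma$, but not the sharp dependence on $\gamma$.

## Appendix A: Proof of Lemma 1

Take the inner product of (2) with $\|\phi_i\|^2x_i$ and sum over $i$. Since $\langle y_i-x_i,x_i\rangle\le1/4$, summation by parts gives
$$\sum_e\lambda_e\Big(\gamma_e^2\,\overline{\|\phi\|^2}+2\langle\bar\phi,\nabla\phi\rangle\langle\bar x,\nabla x\rangle\Big)\le\frac14\sum_i\|\phi_i\|^2.$$
As $\|\bar x\|\le1$, the second term in parentheses has absolute value at most $\frac12\gamma_e^2\overline{\|\phi\|^2}+2\|\nabla\phi\|^2$. Hence
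$$\sum_e\lambda_e\gamma_e^2\,\overline{\|\phi\|^2}\le\frac12\sum_i\|\phi_i\|^2+4\sum_e\lambda_e\|\nabla\phi\|^2.$$
Adding the same inequality for $\lambda'$ proves (4).

For (5), put $\phi=\eta u$ and define
$$E=\sum_em_e|\nabla\eta|^2,\qquad Z=\sum_em_e\gamma_e^2\,\overline{\|\phi\|^2},$$
$$Y=\sum_i\eta_i^2\|u_i\|^2+\frac12\sum_em_e\overline{\eta^2}\,\|\nabla u\|^2.$$
Subtract the two versions of (2) and test with $\eta^2u$. The data terms vanish because $\eta=0$ on $S$. By (3),
$$Y\le2\sum_em_e\gamma_e|\nabla\eta|\,\|\bar\eta\,\bar u\|.$$
We have $\bar\eta\,\bar u=\bar\phi-\frac14\nabla\eta\,\nabla u$ and $\|\nabla u\|\le2\gamma_e$. Also, $\gamma_e\le2$ whenever $m_e>0$, since both solutions lie in the unit ball. Cauchy–Schwarz now gives
$$Y\le2\sqrt{EZ}+4E\le Z/32+36E.$$
Since $\|\bar u\|\le2$, the product rule gives $\|\nabla\phi\|^2\le2\overline{\eta^2}\|\nabla u\|^2+8|\nabla\eta|^2$. Thus (4) yields $Z\le16Y+32E$. Combining the two estimates gives $Y\le74E$. ∎

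## Appendix B: Proof of Proposition 1

By symmetry, assume $\alpha=u_o>0$. Define
$$A=\{i:u_i\ge\alpha/2\},\qquad \beta=\alpha/16\le1/8,\qquad w_i=e^{-\beta\gamma|i|},\qquad W=\sum_{i\in A}w_i.$$
Then $|\nabla w|\le\beta\gamma\bar w$. On an edge from $i\in A$ to $j\notin A$, we have $u_i>u_j$. The inequalities preceding (3) therefore give
$$\lambda_{ij}(x_i-x_j)\ge0,\qquad \lambda_{ij}'(x_i'-x_j')\le0. \tag{12}$$

Test (2) with $w\mathbf 1_A(x+1)$. Edges leaving $A$ contribute nonnegatively by (12). Each edge inside $A$ contributes at least $(1-2\beta)\lambda_e\gamma_e^2\bar w$. Moreover, $(y_i-x_i)(x_i+1)\le1$. Hence $\sum_{e\subset A}\lambda_e\gamma_e^2\bar w\le2W$. Testing the primed equation with $w\mathbf 1_A(x'-1)$ gives the same bound for $\lambda'$.

Now test the difference of the equations with $w\mathbf 1_A$. By (3) and (12),
$$\frac\alpha2W\le\beta\sum_{e\subset A}m_e\gamma_e^2\bar w+2\sum_{i\in S}w_i\le\frac\alpha4W+2\sum_{i\in S}w_i.$$
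Thus $\alpha W\le8\sum_{i\in S}w_i$.

On any network, $W\ge1$, so $\alpha\le8Ne^{-\alpha\gamma r/16}$. We may assume $r\le N$, since otherwise $S$ is empty. Either $\alpha<1/(\gamma r)$, or $\alpha\ge1/N$ and $e^{\alpha\gamma r/16}\le8N^2$. Both cases give the first bound.

On a grid, $A\supseteq B_{\alpha/(4K\gamma)}$, so $W\ge c(\alpha/\gamma)^d$. Also,
$$\sum_{i\in S}w_i\le e^{-\beta\gamma r/2}\sum_{i\in\mathbb Z^d}e^{-\beta\gamma|i|/2}\le C(\alpha\gamma)^{-d}e^{-\alpha\gamma r/32}.$$
Therefore $\alpha^{2d+1}\le Ce^{-\alpha\gamma r/32}$. If $\alpha\ge1/(1+\gamma r)$, taking logarithms gives $\alpha\gamma r\le C\ell$. Together with $\alpha\le2$, this proves the second bound. ∎

## Appendix C: Proof of Lemma 3

First let $d=2$. We build the tree upward in stages. At the start of stage $j$, there are $q=2^j$ strands at a common height. Measure lengths in units of $s_j$, so that the strands occupy the horizontal positions $0,\dots,q-1$. Put $a=s_{j+1}/s_j\in\{1,2\}$.

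Strand $t$ rises by $q-t$, moves right to position $2at$, and then rises to relative height $q+1$. These paths are disjoint. Indeed, for $t<t'$, the last vertical part of strand $t'$ lies to the right of all of strand $t$. Its other parts lie below height $q-t$ and to the right of position $t$.

Each strand now branches. In units of $s_{j+1}$, one child rises by one, while the other moves right by one and then rises by one. The children occupy the positions $0,\dots,2q-1$, ready for the next stage. This proves property 1.

Consider disjoint links drawn in stages $j\le j'$. Both have length at most $s_{j'+1}$. If $j\ge j'-1$, both are unions of edges of one translate of $s_j\mathbb Z^2$, so their distance is at least $s_j\ge s_{j'+1}/4$. Otherwise they are separated by stage $j'-1$, whose height is at least $s_{j'-1}\ge s_{j'+1}/4$. This proves property 2.

For $d\ge3$, use one vertical and two horizontal coordinates. At stage $j$, the strands form a $2^{\lceil j/2\rceil}\times2^{\lfloor j/2\rfloor}$ array. Apply the planar step separately in parallel vertical planes, doubling the shorter side. All links are edges of $s_0\mathbb Z^d$, so properties 1 and 2 hold again.

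In both cases, stage $j$ has height comparable to $q_js_j$ and width at most $Cq_js_j$. Consecutive heights have bounded ratio, and the first is at most $3k$. Stopping after the first stage that reaches height $r+k$ gives property 3. ∎
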